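# EXACT PENALIZATION OF SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS: SHARP EXPONENTS UNDER A SLATER CONDITION AND ITERATED LOGARITHMS FOR SUBANALYTIC DATA WITHOUT ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Xu, Meskarian and Wang proved that the $L_1$ and $L_\infty$ penalties for a second order dominance constraint are exact when there are finitely many scenarios and a reformulated constraint satisfies Slater's condition. They left open whether either hypothesis can be removed. We address both questions for feasible problems with a compact convex decision set in $\mathbb R^n$, concave outcomes and Lipschitz dependence on the decision. First, assume a Slater condition, Lipschitz dependence on the random vector, and that small balls of radius $t$ centered in its support have probability at least $ct^q$. Then the $L_p$ penalty raised to the power $1/(1+q+q/p)$ is exact, and this exponent is optimal. The case $q=0$ is the finite scenario theorem. Second, assume that the data and the distribution are globally subanalytic. Then no constraint qualification is needed: a power of the reciprocal of the $n$-fold iterated logarithm of the reciprocal violation is an exact penalty. We determine the worst-case number of logarithms exactly in terms of the dimensions of the decision set and the feasible set. All $n$ logarithms can be necessary even when the outcomes are affine in the decision.

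**Key words.** stochastic dominance, Slater constraint qualification, exact penalization, error bound, subanalytic function

**AMS subject classifications.** 90C15, 90C31, 90C34, 03C64

## 1. Introduction.

Second order stochastic dominance ranks one random outcome above another when all risk-averse decision makers agree on the ranking. For an integrable random variable $Z$, let $F_2(Z;\eta):=\mathbb E[(\eta-Z)_+]$. We write $Z\succeq_2Y$ if $F_2(Z;\eta)\le F_2(Y;\eta)$ for all $\eta\in\mathbb R$, and $Z\succeq_1Y$ if $P(Z\le\eta)\le P(Y\le\eta)$ for all $\eta\in\mathbb R$. Dentcheva and Ruszczyński [7] introduced the model

$$\begin{array}{ll}\min\limits_x & f(x):=\mathbb E[F(x,\xi)]\\ \text{s.t.} & G(x,\xi)\succeq_2Y(\xi),\\ & x\in\mathcal X,\end{array}\tag{1.1}$$

where $\xi$ is a random vector with support $\Xi$. The following assumption is in force throughout.

ASSUMPTION 1.1. *The set $\mathcal X\subset\mathbb R^n$ is compact and convex, and the feasible set $S$ of (1.1) is nonempty. The function $f$ is Lipschitz on $\mathcal X$ with modulus $\kappa_f$. The function $G$ is concave in $x$, the variables $G(x,\xi)$ and $Y=Y(\xi)$ are integrable, and $\mathbb E|G(x,\xi)-G(x',\xi)|\le\kappa_G\|x-x'\|$ on $\mathcal X$.*

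The violation of the constraint at the threshold $\eta$ is

$$v(x,\eta):=F_2(G(x,\xi);\eta)-F_2(Y;\eta).$$

With $P_Y$ denoting the distribution of $Y$, define the residuals

$$r_p(x):=\Big(\int (v(x,\eta))_+^p\,P_Y(d\eta)\Big)^{1/p}\quad(1\le p<\infty),\qquad r_\infty(x):=\sup_{\eta\in\mathbb R}v(x,\eta).$$

They are nonnegative, convex and Lipschitz in $x$, and nondecreasing in $p$. Each vanishes exactly on $S$; see Lemma 3.1. A penalty term $\Pi\ge0$ with zero set $S$ is called *exact* if, for all sufficiently large $\rho$, the problem

$$\min_{x\in\mathcal X}\ f(x)+\rho\,\Pi(x)\tag{1.2}$$

has the same optimal solutions as (1.1).

Exactness is usually derived from the Slater constraint qualification (SCQ). The difficulty here is that $v(x,\eta)\to0$ as $\eta\to-\infty$, so the inequalities $v(x,\eta)\le0$ never hold with a uniform margin. Liu and Xu [17] obtained an exact $L_\infty$ penalty under the SCQ for a relaxed problem, in which $\eta$ is confined to a compact interval. Hu, Homem-de-Mello and Mehrotra [14] worked with the relaxation $v\le\varepsilon$. More recently, Dentcheva and Yi [8] identified $r_\infty$ with a transportation distance to the set of dominating distributions and used it as a penalty term.

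The closest earlier work is that of Sun, Xu, Meskarian and Wang [22], who treated the unrelaxed problem when $\Xi$ is finite. They reformulated the constraint and gave a sufficient condition for the new system to satisfy the SCQ [22, Theorem 2.1]. Under that SCQ they proved that $r_1$ (with equal weights on the scenarios) and $r_\infty$ are exact [22, Theorems 3.1 and 3.2]. In the comments following these theorems they raised two questions: whether the result extends to continuous distributions, and whether exact penalization can be obtained without the SCQ. Our contributions are as follows.

- We use a form of the SCQ that is meaningful for every distribution and show that it agrees with that of [22] when $\Xi$ is finite. For benchmarks bounded below, we replace the sufficient condition of [22] by a necessary and sufficient one (Theorem 2.1).

- Under this SCQ, we prove that $r_p^{1/(1+q+q/p)}$ is exact if the data are Lipschitz in $\xi$ and balls of radius $t\le1$ centered in $\Xi$ have probability at least $ct^q$ (Theorem 3.1). For $q=0$ this recovers both penalty theorems of [22] on compact decision sets. The exponent is optimal for all $p$ and $q$. In particular, those theorems do not extend unchanged to continuous distributions.

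- Our main result removes the finiteness of $\Xi$ and the SCQ at the same time, for globally subanalytic data and distributions (Theorem 4.1). Let
$$k:=\dim\mathcal X-\dim S+\min\{1,\dim S\}\ \le\ n.\tag{1.3}$$
For some $\theta>0$, a penalty that behaves like $(\log_k(1/r_p))^{-\theta}$ near $S$ is exact, where $\log_k$ is the $k$-fold iterated logarithm. For every pair of dimensions with $\dim\mathcal X\ge1$, the number $k$ cannot be reduced, and $\theta$ must depend on the data (Theorem 5.1).

Łojasiewicz inequalities involving iterated exponentials are known in exponential and Pfaffian geometry [16, 18, 23]. In our setting, a bound with *some* unspecified number of logarithms already follows from the integration theorems in [5, 6] and the growth bound for definable functions in [11]. What is new in Theorem 4.1 is that the number of logarithms is bounded by (1.3), whatever the complexity of the data and the dimension of $\xi$, and that this bound is attained.

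The induction on dimension in our proof is modeled on facial reduction [3, 21]. Lindstrom, Lourenço and Pong [15] used facial reduction to obtain logarithmic error bounds for the exponential cone. We borrow the technique of truncating transseries from van den Dries, Macintyre and Marker [10].

The results have some limitations. The new penalty terms need not be convex, and the constants in Theorem 4.1 are not explicit. Untruncated normal distributions satisfy the hypotheses of neither Theorem 3.1 nor Theorem 4.1.

Section 2 discusses the SCQ. Sections 3 and 4 establish exact penalization with and without it, and section 5 gives the examples that prove sharpness.

We write $\|\cdot\|$ for the Euclidean norm, $d(x,A)$ for the distance from $x$ to a set $A$, and $D$ for the diameter of $\mathcal X$. Balls are closed. In proofs, $C$ and $\theta$ denote positive constants that do not depend on $x$ and may change from line to line.

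## 2. Slater constraint qualification.

Fix $x$ and put $Z=G(x,\xi)$. The function $v(x,\cdot)$ is bounded and continuous, with right derivative $P(Z\le\eta)-P(Y\le\eta)$. Its limits at $-\infty$ and $+\infty$ are $0$ and $\mathbb EY-\mathbb EZ$. It is convex on every open interval of $P_Y$-measure zero, nondecreasing to the left of $\operatorname{supp}P_Y$, and nonincreasing to the right of $\operatorname{supp}P_Y$.

Let $Q_Z$ be the quantile function of $Z$, and let $L_Z(\alpha):=\int_0^\alpha Q_Z(u)\,du$ for $\alpha\in[0,1]$. The functions $L_Z$ and $F_2(Z;\cdot)$ are convex conjugates of each other [19]. Hence $Z\succeq_2Y$ if and only if $L_Z\ge L_Y$, and

$$L_Y(\alpha)-L_{G(x,\xi)}(\alpha)\le r_\infty(x),\qquad \alpha\in[0,1].\tag{2.1}$$

We use the scaled tails of Fábián, Mitra, Roman and Zverovich [13] and set

$$\Psi(x):=\sup_{0<\alpha\le1}\frac{L_Y(\alpha)-L_{G(x,\xi)}(\alpha)}{\alpha}\in(-\infty,+\infty].$$

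Then $\Psi(x)\le\tau$ if and only if $G(x,\xi)+\tau\succeq_2Y$. The set of such pairs $(x,\tau)$ is convex, so $\Psi$ is convex, and $S=\{x\in\mathcal X:\Psi(x)\le0\}$. We say that (1.1) *satisfies the SCQ* if $\Psi(x_0)<0$ for some $x_0\in\mathcal X$.

For comparison, suppose that $\xi$ takes the values $\xi^1,\dots,\xi^N$ with probabilities $p_i>0$, and let $Y_j=Y(\xi^j)$. The constraint functions of [22] are

$$\psi_j(x):=\max_{\emptyset\ne\mathcal J\subseteq\{1,\dots,N\}}\ \sum_{i\in\mathcal J}p_i\big(Y_j-G(x,\xi^i)\big)-F_2(Y;Y_j).\tag{2.2}$$

THEOREM 2.1. *Let $x_0\in\mathcal X$, $Z=G(x_0,\xi)$ and $\underline y=\operatorname{ess\,inf}Y$.*

*(i) If $\Psi(x_0)=-\delta<0$, then $d(x,S)\le\delta^{-1}D\,\Psi(x)$ for all $x\in\mathcal X\setminus S$.*

*(ii) Suppose that $\underline y>-\infty$. Then $\Psi(x_0)<0$ if and only if (a) $\operatorname{ess\,inf}Z>\underline y$, (b) $\mathbb EZ>\mathbb EY$, and (c) $v(x_0,\eta)<0$ for all $\eta\in\operatorname{supp}P_Y$ with $\eta>\underline y$. In particular, (a) and $Z\succeq_1Y$ together imply $\Psi(x_0)<0$.*

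*(iii) If $\Xi$ is finite, then $\Psi(x_0)<0$ if and only if $\psi_j(x_0)<0$ for all $j$.*

*Proof.* Part (i). This is Robinson's argument [20]. Suppose that $s=\Psi(x)$ is finite, and let $\tau=s/(s+\delta)$. By convexity, $(1-\tau)x+\tau x_0$ is feasible, and its distance from $x$ is at most $\tau D\le sD/\delta$.

Part (ii). For $\delta>0$, the inequality $\Psi(x_0)\le-\delta$ means that

$$F_2(Z;\eta)\le F_2(Y;\eta-\delta)\quad\text{for all }\eta.\tag{2.3}$$

Assume (2.3). Taking $\eta=\underline y+\delta$ gives (a), and letting $\eta\to\infty$ gives (b). Condition (c) follows because $F_2(Y;\cdot)$ vanishes on $(-\infty,\underline y]$ and is strictly increasing on $[\underline y,\infty)$.

Conversely, assume (a)–(c) and let $\underline z=\operatorname{ess\,inf}Z$. If $Y$ is constant, then (a) gives (2.3) directly. Otherwise, note that $v(x_0,\underline y)=0$. Condition (c), convexity on the gaps of the support, and monotonicity to the right of the support show that $v(x_0,\cdot)<0$ on $(\underline y,\infty)$. By (b) and continuity, there is $\delta>0$ with $v(x_0,\cdot)\le-\delta$ on $[\underline z,\infty)$. Since $F_2(Y;\cdot)$ is 1-Lipschitz, (2.3) holds for $\eta\ge\underline z$. For $\eta<\underline z$ its left side is zero.

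If (a) holds and $Z\succeq_1Y$, then $v(x_0,\cdot)$ is nonincreasing and is negative on $(\underline y,\underline z]$. This gives (b) and (c).

Part (iii). If $Y_j=\underline y$, then $\psi_j(x_0)<0$ is equivalent to (a). If $Y_j>\underline y$, then $F_2(Y;Y_j)>0$. The positive part of the maximum in (2.2) is $F_2(Z;Y_j)$, so in this case $\psi_j(x_0)<0$ is equivalent to $v(x_0,Y_j)<0$.

It remains to show that (a) and (c) imply (b). For constant $Y$ this follows from (a). Otherwise $\mathbb EY-\mathbb EZ\le v(x_0,\max_jY_j)<0$. □

The last sentence of part (ii) extends [22, Theorem 2.1(iii)] to all benchmarks bounded below. First order dominance is not necessary for the SCQ: take $Y$ uniform on $\{0,2\}$ and $Z=3/2$.

## 3. Exact penalization under the Slater constraint qualification.

We use Clarke's penalty principle [4, Proposition 2.4.3] in the following form. If $\Pi$ vanishes on $S$ and

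$$d(x,S)\le C\,\Pi(x)\quad\text{for all }x\in\mathcal X,\tag{3.1}$$

then (1.1) and (1.2) have the same optimal solutions for $\rho>C\kappa_f$. Indeed, for $x\notin S$ we have $f(x)+\rho\Pi(x)>f(x)+\kappa_fd(x,S)\ge\min_Sf$.

The next lemma lets us pass from $r_\infty$ to $r_p$. It needs no constraint qualification.

LEMMA 3.1. *Let $r=r_\infty(x)>0$. There is an interval $I=(a,b)$, with $-\infty<a<b\le+\infty$, such that $v(x,\cdot)>r/4$ on $I$ and*

$$\frac r2\le\mathbb E[h(Y)],\qquad h(y):=(\min\{y-a,\,b-y\})_+.\tag{3.2}$$

*Consequently $\mu:=P(Y\in I)>0$ and $r_p(x)\ge\frac r4\,\mu^{1/p}$.*

*Proof.* Choose $\eta_0$ with $v(x,\eta_0)\ge3r/4$, and let $I$ be the connected component of $\{\eta:v(x,\eta)>r/4\}$ containing $\eta_0$. Then $a$ is finite, and $v(x,\cdot)$ equals $r/4$ at each finite endpoint of $I$.

For finite $b'\in(\eta_0,b]$, put $w=(\eta_0-a)/(b'-a)$ and

$$g(y):=(1-w)(a-y)_++w(b'-y)_+-(\eta_0-y)_+.$$

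This function is nonnegative, is 1-Lipschitz and vanishes outside $(a,b')$. Thus $0\le g\le h$, and

$$v(x,\eta_0)-(1-w)v(x,a)-wv(x,b')=\mathbb E[g(Y)]-\mathbb E[g(G(x,\xi))]\le\mathbb E[h(Y)].$$

If $b$ is finite, take $b'=b$. Otherwise let $b'\to\infty$ and use the boundedness of $v(x,\cdot)$. In both cases we obtain (3.2). The last assertion follows because $h$ vanishes outside $I$. □

ASSUMPTION 3.1. *There are constants $q\ge0$, $c>0$ and $M\ge1$ such that*

$$P(\|\xi-z\|\le t)\ge ct^q\quad\text{for all }z\in\Xi,\ t\in(0,1],$$

*and the functions $Y(\cdot)$ and $G(x,\cdot)$, $x\in\mathcal X$, are $M$-Lipschitz on $\Xi$.*

This assumption forces $\Xi$ to be compact. It holds with $q=0$ when $\Xi$ is finite. The probability bound also holds when $\Xi$ is a convex body in $\mathbb R^q$ and $\xi$ has a density bounded away from zero on it.

THEOREM 3.1. *Assume that (1.1) satisfies the SCQ and that Assumption 3.1 holds. Let $1\le p\le\infty$, with $q/\infty=0$. Then there is $C>0$ such that*

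*(i) $d(x,S)\le C\,r_p(x)^{1/(1+q+q/p)}$ for all $x\in\mathcal X$;*

*(ii) for $\Pi=r_p^{1/(1+q+q/p)}$ and $\rho>C\kappa_f$, problems (1.1) and (1.2) have the same optimal solutions.*

*Proof.* Part (i). Let $x\notin S$, $Z=G(x,\xi)$, $r=r_\infty(x)$ and $s=\min\{\Psi(x),1\}$. By Theorem 2.1(i) and $d(x,S)\le D$, we have $d(x,S)\le Cs$.

We first bound $r$ from below. Choose $\alpha\in(0,1]$ with $L_Y(\alpha)-L_Z(\alpha)\ge\alpha s/2$. Let $\underline z=\min_\Xi G(x,\cdot)$ and $\beta=c(s/(4M))^q$. Assumption 3.1 gives $P(Z\le\underline z+s/4)\ge\beta$.

If $\alpha\ge\beta$, then $r\ge\beta s/2$ by (2.1). Suppose that $\alpha<\beta$. Since $\underline z\le Q_Z\le\underline z+s/4$ on $(0,\beta)$ and $Q_Y$ is nondecreasing,

$$\frac{L_Y(\beta)-L_Z(\beta)}\beta\ge\frac{L_Y(\alpha)-L_Z(\alpha)}\alpha-\frac s4\ge\frac s4.$$

In both cases (2.1) gives $r\ge c_1s^{1+q}$, where $c_1=c(4M)^{-q}/4$.

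Next take $I$, $h$ and $\mu$ from Lemma 3.1. Let $H>0$ be the maximum of $h(Y(\cdot))$ on $\Xi$, attained at $z$. If $H\le s$, then (3.2) gives $\mu\ge r/(2H)\ge c_1s^q/2$. If $H>s$, then $Y(z')\in I$ for all $z'\in\Xi$ with $\|z'-z\|\le s/M$, and so $\mu\ge c(s/M)^q$.

Lemma 3.1 now yields $s^{1+q+q/p}\le Cr_p(x)$, which proves (i).

Part (ii) follows from part (i) and (3.1). □

When $\Xi$ is finite, $r_\infty(x)=\max_j(v(x,Y_j))_+$, and $r_1(x)$ is within constant factors of $\sum_j(v(x,Y_j))_+$. These are the two penalty terms of [22], and the exponent in Theorem 3.1 is then equal to 1.

## 4. Exact penalization without constraint qualification.

Let $\mathbb R_{\rm an}$ be the ordered field of reals expanded by all restricted analytic functions, that is, by the restrictions to cubes $[-1,1]^m$ of functions analytic near those cubes. We call a set or function *subanalytic* if it is globally subanalytic, which means definable in $\mathbb R_{\rm an}$. All semialgebraic sets and functions are subanalytic.

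ASSUMPTION 4.1. *The set $\mathcal X$ and the functions $G$ and $Y$ are subanalytic. The vector $\xi$ is distributed as $\Phi(\zeta)$, where $\Phi:\mathbb R^m\to\Xi$ is subanalytic and $\zeta$ has a subanalytic density on $\mathbb R^m$.*

The condition on $\xi$ covers finite distributions, uniform and truncated normal distributions on polytopes, multivariate Student distributions with rational degrees of freedom, and finite mixtures of these.

Define

$$\lambda(t):=\frac1{\log(e+1/t)}\quad(t>0),\qquad\lambda(0):=0,\qquad\lambda_0(t):=t,\qquad\lambda_{j+1}:=\lambda\circ\lambda_j.$$

Each $\lambda_j$ is continuous and increasing, and $\lambda_j(t)\sim1/\log_j(1/t)$ as $t\downarrow0$. Given $A,\gamma>0$ and $j\ge1$, on every bounded subset of $[0,\infty)$ we have

$$t^\gamma\le C\lambda(t),\qquad\lambda_j(At^\gamma)\le C\lambda_j(t).\tag{4.1}$$

The first inequality, and the second for $j=1$, hold because the corresponding ratios have finite limits at $0$. The second then follows for all $j$ by induction.

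### 4.1. Preliminaries.

A function is *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. The word *definable* refers to $\mathbb R_{\rm an,exp}$, the expansion of $\mathbb R_{\rm an}$ by the exponential function. We use the following published results.

**(F1)** The structure $\mathbb R_{\rm an,exp}$ is o-minimal [9, 11]. In particular, a definable function on $(0,1)$ has constant sign near $0$.

**(F2)** (Łojasiewicz inequality [2, section 6].) If $A$ is compact and subanalytic, and $H$ is a hyperplane meeting $A$, then $d(x,A\cap H)\le Cd(x,H)^\theta$ on $A$ for some $C,\theta>0$.

**(F3)** (Uniform asymptotics [12, 5.2].) Let $g:\mathbb R^m\times(0,\infty)\to\mathbb R$ be subanalytic. There is a finite set $\Lambda\subset\mathbb Q$ such that, for each $u$, there are $c\in\mathbb R$, $\nu\in\Lambda$ and $s_0>0$ with

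$$|g(u,s)-cs^\nu|\le\tfrac12|c|s^\nu\quad\text{for }0<s<s_0.$$

**(F4)** ([5, Theorem 1.3 and Proposition 1.5]; see also [6].) If $g(u,z)$ is constructible and is integrable in $z$ for every $u$, then $\int g(u,z)\,dz$ is constructible. A constructible function of one variable $R$ that tends to $0$ as $R\to\infty$ is bounded in absolute value by $R^{-\gamma}$ for some $\gamma>0$ and all large $R$.

**(F5)** (Transseries [10], [1, Appendix A].) The ordered field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $\mathbb R_{\rm an,exp}$. Its elements are formal sums $\sum a_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support in a divisible ordered group $\mathfrak M\subset\mathbb T^{>0}$ of monomials. The sign of a series is that of its leading coefficient, and every initial part of a series in $\mathbb T$ belongs to $\mathbb T$.

Inverses, roots, restricted analytic functions and logarithms are computed by the usual expansions. In particular, for real $c>0$ and infinitesimal $\epsilon$,

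$$\log(c\,\mathfrak m(1+\epsilon))=\log c+\log\mathfrak m+\sum_{j\ge1}(-1)^{j-1}\epsilon^j/j,\tag{4.2}$$

and all monomials occurring in $\log\mathfrak m$ exceed $1$. There is an element $\omega>\mathbb R$ such that $\omega^N$ and $\exp(\omega^N)$ are monomials for all integers $N\ge1$.

**(F6)** ([9, section 2].) Let $K$ be a subfield of $\mathbb T$ that contains $\mathbb R$ and is closed under restricted analytic functions and roots of positive elements. Then $K$ is an elementary substructure of $\mathbb T$ in the language of $\mathbb R_{\rm an}$.

Under Assumption 4.1, the function $v$ is constructible by (F4), so $r_\infty$ is definable. Taking the supremum over $\eta$ can produce functions that vanish to infinite order. The next subsection shows that the resulting loss on a ball is at most one exponential.

### 4.2. Balls of nearly feasible points.

Let $\mathfrak M_0$ be the set of monomials lying between $\omega^{-N}$ and $\omega^N$ for some integer $N\ge1$. Define $\mathfrak M_1$ in the same way with $\exp(-\omega^N)$ and $\exp(\omega^N)$. Both are convex, and hence divisible, subgroups of $\mathfrak M$. Let $K_i$ be the set of series in $\mathbb T$ with support in $\mathfrak M_i$, so that $K_0\subset K_1$. We write $a\ll K_i$ if $|a|$ is smaller than every positive element of $K_i$.

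LEMMA 4.1. *For $i=0,1$, the following hold.*

*(i) $K_i$ is an elementary substructure of $\mathbb T$ in the language of $\mathbb R_{\rm an}$ and is closed under $\log$. In particular, constructible functions take values in $K_i$ at points with coordinates in $K_i$.*

*(ii) If $a\in\mathbb T$ and $|a|$ is bounded by an element of $K_i$, then $a-a'\ll K_i$ for some $a'\in K_i$.*

*Proof.* Part (i). The expansions in (F5) show that $K_i$ satisfies the hypotheses of (F6). If $1<\mathfrak m\in\mathfrak M_i$, then $0<\log\mathfrak m<\mathfrak m$. All monomials of $\log\mathfrak m$ therefore lie between $1$ and $\mathfrak m$, so $\log\mathfrak m\in K_i$. The case $\mathfrak m<1$ follows by inversion, and (4.2) then gives closure under $\log$.

Part (ii). No monomial of $a$ lies above all of $\mathfrak M_i$. The terms of $a$ with monomials in $\mathfrak M_i$ thus form an initial part $a'\in K_i$, and all monomials of $a-a'$ lie below $\mathfrak M_i$. □

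LEMMA 4.2. *Let $X\subset\mathbb R^d$, $d\ge1$, be bounded and subanalytic. Let $v:X\times\mathbb R\to\mathbb R$ be constructible, and suppose that $r(x):=\sup_\eta v(x,\eta)$ is finite on $X$. There are $C,\theta>0$ such that, for every $\varepsilon>0$, each ball contained in $\{x\in X:0<r(x)\le\varepsilon\}$ has radius at most $C\lambda(\varepsilon)^\theta$.*

*Proof.* We may assume that $r>0$ on some ball in $X$ of positive radius, and that $r$ is bounded on this ball. For small $w>0$, let $g(w)$ be the infimum of $\sup_Br$ over all balls $B\subset X$ of radius $w$ on which $r>0$. The function $g$ is finite, nonnegative and definable.

It suffices to find an integer $N\ge1$ and $w_0\in(0,1]$ such that

$$g(w)\ge\exp(-w^{-N})\quad\text{for }0<w\le w_0.\tag{4.3}$$

Indeed, a ball of radius $w$ as in the statement then satisfies $\min\{w,w_0\}^N\le2\lambda(\varepsilon)$, and $w$ is bounded because $X$ is bounded. Suppose, for a contradiction, that (4.3) fails for all $N$ and $w_0$.

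*Step 1: a point with coordinates in $K_0$.* By (F1), for every $N$ we have $g(w)<\exp(-w^{-N})$ for all small $w$. Hence $g(1/\omega)\ll K_1$ in $\mathbb T$. The definition of $g$ also holds in $\mathbb T$. It provides a ball $B\subset X(\mathbb T)$ of radius $1/\omega$ on which

$$0<r<g(1/\omega)+\exp(-e^\omega),$$

and the right side is $\ll K_1$. Applying Lemma 4.1(ii) to the coordinates of the center of $B$, we obtain a point $x\in B\cap K_0^d$.

Since $r(x)>0$, there is $\eta^*\in\mathbb T$ with $v(x,\eta^*)>0$. On the other hand, for $\eta\in K_1$ we have $v(x,\eta)\in K_1$ and $v(x,\eta)\le r(x)\ll K_1$. Therefore $v(x,\eta)\le0$ for all $\eta\in K_1$, and in particular $\eta^*\notin K_0$.

If $|\eta^*|$ is bounded by an element of $K_0$, write $\eta^*=\eta_0\pm s^*$ with $\eta_0\in K_0$ and $0<s^*\ll K_0$. Otherwise write $\eta^*=\pm1/s^*$, where again $0<s^*\ll K_0$. Correspondingly, put $\varphi(s)=v(x,\eta_0\pm s)$ or $\varphi(s)=v(x,\pm1/s)$. Then

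$$\varphi(s^*)>0,\qquad\varphi(s)\le0\quad\text{for all positive }s\in K_1.\tag{4.4}$$

*Step 2: an expansion of $\varphi$.* Call a function *subanalytic over $K_i$* if it is definable in the language of $\mathbb R_{\rm an}$ with parameters in $K_i$. For each subanalytic family, (F3) is a first order statement, so it holds in $K_0$. Thus a function subanalytic over $K_0$ satisfies the estimate in (F3) with $c,s_0\in K_0$. By Lemma 4.1(i), that estimate remains valid for all $s\in\mathbb T$ with $0<s<s_0$.

Apply this to each positive function $b(s)$ whose logarithm occurs in $\varphi$. Then $c>0$ and

$$\log b(s)=\log c-\nu\log(1/s)+\log\frac{b(s)}{cs^\nu}.$$

Here $\log c\in K_0$. The last term is subanalytic over $K_0$, because its argument lies in $[1/2,3/2]$. Multiplying out and applying (F3) once more, we find a positive $s_0\in K_0$ such that, for $0<s<s_0$,

$$\varphi(s)=\sum_{j=0}^JA_j(s)\big(\log(1/s)\big)^j,\qquad|A_j(s)-c_js^{\nu_j}|\le\tfrac12|c_j|s^{\nu_j}.\tag{4.5}$$

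In this formula $A_j$ is subanalytic over $K_0$, $c_j\in K_0$ and $\nu_j\in\mathbb Q$. Since $s^*<s_0$ and $\varphi(s^*)>0$, some $c_j$ is nonzero.

*Step 3: a lower bound for $s^*$.* Among the indices with $c_j\ne0$, consider those with smallest $\nu_j$, and let $j_0$ be the largest of them. Choose $N\ge1$ with $\omega^N>3\sum_j|c_j/c_{j_0}|$, and put $s_1=\exp(-\omega^N)$. Then $s_1\in K_1$ and $s_1<s_0$.

Let $0<s\le s_1$ and $\ell=\log(1/s)\ge\omega^N$. Since $s$ is infinitesimal, $s^\nu\ell^{J+1}\le1$ for every rational $\nu>0$. Hence, for $j\ne j_0$,

$$\frac{|A_j(s)|\,\ell^j}{|A_{j_0}(s)|\,\ell^{j_0}}\le3\Big|\frac{c_j}{c_{j_0}}\Big|s^{\nu_j-\nu_{j_0}}\ell^{j-j_0}\le\frac3\ell\Big|\frac{c_j}{c_{j_0}}\Big|.$$

These ratios add up to less than $1$, so $\varphi$ has the sign of $c_{j_0}$ throughout $(0,s_1]$. By (4.4), $\varphi(s_1)\le0$, so this sign is negative. It follows that $s^*>s_1$.

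*Step 4: the contradiction.* By Lemma 4.1(ii), there is $s_2\in K_1$ with $|s^*-s_2|<s_1/3<s^*/3$. Since $s^*\ll K_0$,

$$s^*\in(s_2/2,\,2s_2)\subset(0,s_0).$$

On this interval $\log(1/s)=-\log s_2-\log(s/s_2)$, which is subanalytic over $K_1$. By (4.5), the restriction of $\varphi$ to the interval is subanalytic over $K_1$ as well. It is positive at $s^*$, so by Lemma 4.1(i) it is positive at some point of $K_1$ in the interval. This contradicts (4.4). □

Lemma 4.2 will show that the sublevel sets of $r_\infty$ are thin when $S$ has no interior points. The thin direction may depend on the level, and the next lemma removes this dependence.

LEMMA 4.3. *Let $(S_\varepsilon)_{\varepsilon>0}$ be a definable family of nonempty compact subsets of a bounded set in $\mathbb R^d$, increasing in $\varepsilon$. Put $\pi_\varepsilon(u):=\max_{x\in S_\varepsilon}|u^Tx|$. Suppose that $\min_{\|u\|=1}\pi_\varepsilon(u)\le C\lambda(\varepsilon)^\theta$ for all $\varepsilon>0$. Then there are a unit vector $u$ and $C',\theta'>0$ such that $\pi_\varepsilon(u)\le C'\lambda(\varepsilon)^{\theta'}$ for all $\varepsilon>0$.*

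*Proof.* For $1\le i\le d$, consider the definable functions

$$\sigma_i(\varepsilon):=\min_{\dim E=i}\ \max_{u\in E,\ \|u\|=1}\pi_\varepsilon(u),$$

where $E$ ranges over linear subspaces. Let $i$ be the largest index for which $\sigma_i\le A\lambda^{2\gamma}$ near $0$ for some $A,\gamma>0$. The hypothesis ensures that such an index exists. If $i=d$, any unit vector will do. Otherwise, (F1) and the maximality of $i$ give $\sigma_{i+1}\ge\lambda^\gamma$ near $0$.

Define $\varepsilon_j$ by $\lambda(\varepsilon_j)=2^{-j}$. Let $E_j$ attain the minimum in $\sigma_i(\varepsilon_j)$, and put $b_j=A2^{-2\gamma j}$. For large $j$, take a unit vector $u\in E_j$ with $\delta:=d(u,E_{j+1})>0$. Write $u=u'+\delta z$, where $u'\in E_{j+1}$ and $z$ is a unit vector orthogonal to $E_{j+1}$.

Since $\pi_{\varepsilon_{j+1}}\le\pi_{\varepsilon_j}$ and both are seminorms, $\pi_{\varepsilon_{j+1}}(z)\le2b_j/\delta$. As $\delta\le1$, it follows that $\pi_{\varepsilon_{j+1}}\le3b_j/\delta$ on the unit sphere of $E_{j+1}+\mathbb Rz$. This space has dimension $i+1$, so

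$$\delta\le\frac{3b_j}{\sigma_{i+1}(\varepsilon_{j+1})}\le C2^{-\gamma j}.$$

Start with a unit vector $u_{j_0}\in E_{j_0}$, and let $u_{j+1}$ be the orthogonal projection of $u_j$ onto $E_{j+1}$. Then $\|u_j\|\le1$ and $\|u_{j+1}-u_j\|\le C2^{-\gamma j}$. If $j_0$ is large enough, the sequence converges to some $u\ne0$, and $\|u-u_j\|\le C2^{-\gamma j}$. The sets $S_\varepsilon$ are uniformly bounded, so

$$\pi_{\varepsilon_j}(u)\le b_j+C\|u-u_j\|\le C\lambda(\varepsilon_j)^\gamma.$$

Monotonicity and boundedness extend this estimate to all $\varepsilon>0$ with a larger constant. Normalizing $u$ completes the proof. □

### 4.3. The exact penalty theorem.

We can now prove the main result of the paper.

THEOREM 4.1. *Suppose that Assumptions 1.1 and 4.1 hold, and let $k$ be given by (1.3). There are $C,\theta>0$ such that, for every $p\in[1,\infty]$,*

*(i) $d(x,S)\le C\lambda_k(r_p(x))^\theta$ for all $x\in\mathcal X$;*

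*(ii) for $\Pi=\lambda_k(r_p)^\theta$ and $\rho>C\kappa_f$, problems (1.1) and (1.2) have the same optimal solutions;*

*(iii) the penalty term $\lambda_{n+1}(r_p)$, which involves no unknown exponent, is exact.*

*Proof.* Part (i). If $\dim\mathcal X=0$, then $\mathcal X=S$ and there is nothing to prove. Otherwise $k\ge1$.

We first treat $r:=r_\infty$ by induction on $d=\dim\mathcal X$. Identify the affine hull of $\mathcal X$ isometrically with $\mathbb R^d$ so that $0\in S$. By (F4), Lemma 4.2 applies to $v$ and $X=\mathcal X$.

*Case 1: $\dim S=d$.* Then $k=1$, and $S$ contains a ball $B$ of radius $R>0$. For $x\in\mathcal X\setminus S$, put $\tau=d(x,S)/(2D)$. The ball $(1-\tau)x+\tau B$ lies in $\mathcal X$ and has radius $\tau R$. Its points are within $d(x,S)/2$ of $x$, so $r>0$ on it. By convexity, $r\le r(x)$ on it. Lemma 4.2 gives $\tau R\le C\lambda(r(x))^\theta$, which is the required bound.

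*Case 2: $\dim S<d$.* Let $S_\varepsilon=\{x\in\mathcal X:r(x)\le\varepsilon\}$. Since $S$ lies in a hyperplane, every ball of radius $w$ in $S_\varepsilon$ contains a ball of radius $w/3$ disjoint from $S$. By Lemma 4.2, the inradius of $S_\varepsilon$ is at most $C\lambda(\varepsilon)^\theta$.

By John's ellipsoid theorem, a compact convex set in $\mathbb R^d$ lies in a slab whose width is at most $2d$ times its inradius. Since $0\in S_\varepsilon$, the hypothesis of Lemma 4.3 holds. We obtain a hyperplane $H$ through $0$ such that

$$d(x,H)\le C\lambda(r(x))^\theta\quad\text{for all }x\in\mathcal X.$$

In particular $S\subset\mathcal X':=\mathcal X\cap H$. The set $\mathcal X'$ is compact, convex and subanalytic, and its dimension is less than $d$.

Let $x'$ be the projection of $x\in\mathcal X$ onto $\mathcal X'$. By (F2), the Lipschitz continuity of $r$ and (4.1), after decreasing $\theta$ we have

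$$\|x-x'\|\le C\lambda(r(x))^\theta,\qquad r(x')\le r(x)+\kappa_G\|x-x'\|\le C\lambda(r(x))^\theta.\tag{4.6}$$

The problem restricted to $\mathcal X'$ has the same feasible set $S$, and its number (1.3) is at most $k-1$. By (4.1), $\lambda_j\le C\lambda_{j+1}$ on bounded sets. The induction hypothesis therefore gives

$$d(x',S)\le C\lambda_{k-1}(r(x'))^{\theta'}$$

for some $\theta'>0$. Substituting (4.6) and using (4.1), we find that both $d(x',S)$ and $\|x-x'\|$ are bounded by a constant times a positive power of $\lambda_k(r(x))$. This completes the induction.

It remains to pass from $r_\infty$ to $r_p$. By (F4), the function $R\mapsto\mathbb E[|Y|\mathbf 1_{\{|Y|>R\}}]$ is constructible, and it tends to zero at infinity. Hence there are $\gamma\in(0,1]$ and $R_0\ge1$ such that

$$P(|Y|\le R_0)\ge\tfrac12,\qquad\mathbb E[|Y|\mathbf 1_{\{|Y|>R\}}]\le R^{-\gamma}\quad\text{for }R\ge R_0.$$

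For $x\notin S$, take $I=(a,b)$, $h$ and $\mu$ from Lemma 3.1. We claim that $r(x)\le C\mu^{\gamma/2}$. If $[-R_0,R_0]\subset I$, then $\mu\ge1/2$, and the claim holds because $r$ is bounded on $\mathcal X$. Otherwise $a\ge-R_0$ or $b\le R_0$, so $h(y)\le|y|+R_0$. By (3.2),

$$\tfrac12r(x)\le2R\mu+2R^{-\gamma}\quad\text{for }R\ge R_0,$$

and the choice $R=R_0\mu^{-1/2}$ proves the claim.

Consequently

$$r(x)^{1+2/\gamma}\le Cr(x)\mu\le Cr_1(x)\le Cr_p(x).$$

By (4.1), $\lambda_k(r(x))\le C\lambda_k(r_p(x))$, which proves (i).

Part (ii) follows from part (i) and (3.1).

Part (iii). By (4.1) and $k\le n$, we have $\lambda_k^\theta\le C\lambda_{k+1}\le C\lambda_{n+1}$ on bounded sets. Thus (3.1) holds with $\Pi=\lambda_{n+1}(r_p)$. □

REMARK 4.1. Under the same assumptions, Theorem 4.1 gives rates for two standard approximations.

(i) The relaxed feasible set $\{x\in\mathcal X:v(x,\cdot)\le\varepsilon\}$ of [14] is within Hausdorff distance $C\lambda_k(\varepsilon)^\theta$ of $S$.

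(ii) A minimizer $x_\rho$ of $f+\rho r_p$ on $\mathcal X$ satisfies $r_p(x_\rho)\le\kappa_fD/\rho$. Hence $d(x_\rho,S)=O(\lambda_k(1/\rho)^\theta)$ as $\rho\to\infty$.

## 5. Examples and sharpness.

THEOREM 5.1. *Let $1\le p\le\infty$.*

*(i) For every $q\ge0$, there is a problem satisfying the hypotheses of Theorem 3.1 for which $r_p^\theta$ is not exact for any $\theta>1/(1+q+q/p)$.*

*(ii) Let $n,m\ge1$ and $0\le j\le n$ be integers. There is a problem satisfying Assumptions 1.1, 3.1 and 4.1, with $\dim\mathcal X=n$ and $\dim S=j$, that has the following properties for $k$ as in (1.3). The term $\lambda_{k-1}(r_p)^\theta$ is not exact for any $\theta>0$, and $\lambda_k(r_p)^\theta$ is not exact for any $\theta>1/m$. If $j=0$ and $m=1$, then $\mathcal X$ can be taken to be a box, with $f$ and $G$ affine in $x$.*

The two parts are proved by the following examples.

EXAMPLE 5.1. Let $\mathcal X=[-1,1]$, $f(x)=x$, $G(x,\xi)=2\xi+x$ and $Y=\xi$, where $\xi$ takes values in $[0,1]$ and $0\in\Xi$. Then $S=[0,1]$ and the optimal value is $0$. The SCQ holds because $G(1,\xi)\ge Y+1$.

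For $q=0$, take $\xi=0$, so that $r_p(-s)=s$. For $q\ge1$, let $P(\xi\le t)=t^q$ on $[0,1]$. Every subinterval of $[0,1]$ of length $t$ then has probability at least $t^q$, so Assumption 3.1 holds. For $0<q<1$, let $P(\xi=2^{-i})=(1-2^{-q})2^{-iq}$ for $i\ge0$. In both cases with $q>0$,

$$(t/2)^q\le P(\xi\le t)\le t^q,\qquad0<t\le1.$$

In the discrete case, a ball of radius $t$ centered at $z\in\Xi$ contains $[0,t]$ if $z\le t$. Otherwise it contains an atom of mass at least $(1-2^{-q})t^q$. So Assumption 3.1 holds here too.

For $q>0$, fix $K$ with $(K/2)^q\ge1+2^q$, and let $0<s\le1/(2K)$. The integrand

$$(\eta+s-2\xi)_+-(\eta-\xi)_+$$

of $v(-s,\eta)$ is at most $(s-\xi)_+$, so $v(-s,\eta)\le s^{1+q}$ for all $\eta$. If $\eta\ge2Ks$ and $2s<\xi\le Ks$, the integrand equals $s-\xi<-s$. For such $\eta$,

$$v(-s,\eta)\le s\big(s^q+(2s)^q-(Ks/2)^q\big)\le0.$$

Therefore $r_p(-s)\le s^{1+q}(2Ks)^{q/p}$.

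If $\theta(1+q+q/p)>1$, then for every $\rho$ we have $f(-s)+\rho r_p(-s)^\theta<0$ for small $s>0$. This proves Theorem 5.1(i). For $q=1$, the example has a uniform distribution and a point that dominates the benchmark in first order with a strictly better worst outcome, yet neither $r_1$ nor $r_\infty$ is exact.

EXAMPLE 5.2. We first construct a constraint with exponentially small violation, and then link $k$ copies of it inside a single dominance constraint.

*One copy.* Let $(\zeta_1,\zeta_2)$ be uniform on the unit square, and put

$$U=\zeta_1\zeta_2,\qquad V=\min\{\zeta_1,\tfrac12\}\,\zeta_2.$$

Then $\mathbb EU=1/4$ and $\mathbb EV=3/16$. For $0\le t\le1/10$, let

$$\phi(t,\eta):=F_2((1-t)U;\eta)-F_2(V;\eta),\qquad\chi(t):=\max_{0\le\eta\le1}\phi(t,\eta).$$

We have $\phi=0$ for $\eta\le0$, and $\phi=t/4-1/16<0$ for $\eta\ge1$.

Put $\beta=1-\log2$. Conditioning on $\zeta_1$ gives

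$$F_2(U;\eta)=\frac{\eta^2}2\Big(\frac32+\log\frac1\eta\Big)\quad(0<\eta\le1),\qquad F_2(V;\eta)=F_2(U;\eta)+\frac{\beta\eta^2}2\quad(0<\eta\le\tfrac12).$$

For $0<\eta\le1/2$, it follows that

$$\phi(t,\eta)=\frac{\eta^2}{2(1-t)}\Big(t\log\frac1\eta-b(t)\Big),\qquad b(t):=(1-t)\beta-\frac{3t}2-\log(1-t).\tag{5.1}$$

Here $b(t)\ge0.9\beta-0.05>1/5$. Since $V\le U$, the function $\phi(0,\cdot)$ is nonincreasing. For $\eta\ge1/2$ we therefore have

$$\phi(t,\eta)\le\phi(0,\tfrac12)+\frac t4=-\frac\beta8+\frac t4<0.$$

Now let $t>0$. By (5.1), $\phi(t,\eta)$ is positive for small $\eta>0$. It can be positive only when $\eta<e^{-1/(5t)}$, and it is then at most $t\eta$. Hence

$$\chi(0)=0,\qquad0<\chi(t)\le te^{-1/(5t)}\quad\text{for }0<t\le\tfrac1{10}.\tag{5.2}$$

*Linking the copies.* Let $\mathcal X=[0,1/10]^k$ and $f(x)=-x_1$. Put

$$t_1=(x_1)_+^m,\qquad t_i=x_i\quad(2\le i\le k),\qquad t_{k+1}=0,$$

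$$c_1=0,\qquad c_i=t_{i+1}+\tfrac1{16}-\tfrac14t_i\in[0,1]\quad(2\le i\le k).$$

Let $\xi$ be uniform on the union of $3k$ disjoint closed unit squares in the plane, labeled $(i,l)$ with $1\le i\le k$ and $1\le l\le3$. On each square, let $(\zeta_1,\zeta_2)$ be the local coordinates, and define $G$ and $Y$ as follows.

| Square | $G(x,\xi)+10i$ | $Y(\xi)+10i$ |
|---|---|---|
| $(i,1)$ | $-2+t_{i+1}$ | $-2$ |
| $(i,2)$ | $(1-t_i)U$ | $V$ |
| $(i,3)$ | $3-c_i$ | $3$ |

These data are semialgebraic and Lipschitz, and Assumption 3.1 holds with $q=2$. The function $G$ is concave in $x$, and it is affine on $\mathcal X$ when $m=1$.

We have $v(x,\eta)=\frac1{3k}\sum_{i=1}^kv_i(\eta+10i)$, where

$$v_i(\eta)=-\min\{(\eta+2)_+,t_{i+1}\}+\phi(t_i,\eta)+\min\{(\eta-3+c_i)_+,c_i\}.$$

Each $v_i$ vanishes for $\eta\le-2$, is nonpositive outside $[0,1]$, and equals $\phi(t_i,\eta)-t_{i+1}$ on $[0,1]$. For $i\ge2$, the choice of $c_i$ also makes $v_i$ vanish for $\eta\ge3$. The summands therefore have disjoint supports, and

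$$r_\infty(x)=\frac1{3k}\max_{1\le i\le k}\big(\chi(t_i)-t_{i+1}\big)_+.\tag{5.3}$$

By (5.2) and (5.3), $x$ is feasible if and only if $t_k=\dots=t_1=0$. Thus $S=\{0\}$ and the optimal value is $0$.

*Failure of exactness.* For $0<s\le1/10$, define $x(s)\in\mathcal X$ by $x_1=s$ and $x_{i+1}=\chi(t_i)$ for $i<k$. Write $\chi_i$ for the $i$-fold iterate of $\chi$. By (5.3),

$$r_p(x(s))\le r_\infty(x(s))\le\chi_k(s^m).$$

From (5.2) we get $\lambda(\chi(t))\le5t$. Induction with (4.1) then gives $\lambda_i(\chi_i(t))\le Ct$ for each fixed $i\ge0$. Consequently

$$\lambda_{k-1}(r_p(x(s)))\le C\chi(s^m)\le Ce^{-1/(5s)},\qquad\lambda_k(r_p(x(s)))\le Cs^m.$$

Along $x(s)$, each of the penalty terms in Theorem 5.1(ii) is thus $o(s)$, whereas $f(x(s))=-s$. For every $\rho$, the penalized objective is negative at $x(s)$ for small $s$, so none of these terms is exact. This proves Theorem 5.1(ii) for $j=0$, where $k=n$.

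For $j\ge1$, take $k=n-j+1$. Let $x_1$ range over $[-1/10,1/10]$, and add $j-1$ variables in $[0,1]$ on which the data do not depend. Formula (5.3) is unchanged, so

$$S=[-\tfrac1{10},0]\times\{0\}^{k-1}\times[0,1]^{j-1}.$$

This set has dimension $j$, and the optimal value is still $0$. The same curve $x(s)$, with the added variables set to zero, completes the proof of Theorem 5.1. □
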